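\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{condition}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{\Large Task-Space Tracking of Networked Revolute Manipulators with Unknown Kinematics and Actuator Faults: A Necessary and Sufficient Condition and a Universal Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines where a revolute manipulator without joint limits can asymptotically track a leader whose future motion is unknown. We ask that some deterministic causal controller track, with bounded joint velocities and torques, every leader of bounded velocity, acceleration and jerk near a given compact connected task region. This is possible if and only if the arm has a Lipschitz \emph{set-valued} inverse kinematics near the region that stays away from singularities. An equivalent condition on self-motions is decidable for semialgebraic data. One distributed switching controller succeeds on every such region, from every initial state, over any directed leader-rooted network. It uses exact joint and task positions and velocities, and no knowledge of the region, the kinematics or the dynamics. Each actuator may have an unknown fixed sign and an unknown time-varying effectiveness between positive bounds. No rank condition is assumed along closed-loop trajectories. As an application, we find exactly the interior wrist-position regions over which the anthropomorphic seven-joint arm can track all orientations. We also show that an arm with an orthogonal spherical wrist needs eight joints to track all poses over a sphere enclosing an unreachable point, and that eight suffice.
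\end{abstract}

\section{Introduction}
Cooperating manipulators receive their task in end-effector coordinates, but they are actuated at the joints. Adaptive Jacobian control connects the two when the kinematics and dynamics are uncertain \cite{Cheah}, and it has been extended to networks \cite{Wang}. Feng and Hu \cite{FH} consider a demanding version of this problem. The leader has an unknown input and is seen by only some robots, the graph is directed, and the actuators have time-varying faults and unknown signs. Their controller uses a right inverse of an estimated Jacobian, so it presupposes that this matrix keeps full rank along the closed-loop trajectory. Hypotheses of this kind remain in use \cite{Recent}. They concern the very motion that the controller is meant to produce, and they do not tell us for which arms and tasks the problem has a solution.

The kinematic side has been studied in three ways. First, there are topological obstructions. Redundant joints were proposed as a means of avoiding singularities \cite{Hollerbach}, but no revolute arm has a continuous inverse kinematics for all orientations \cite{Gottlieb}. Baker and Wampler \cite{BW} relate cyclic tracking algorithms to inverse functions and thereby exclude such algorithms; see the survey \cite{Pavesic}. These results concern particular classes of algorithms. Second, self-motion manifolds \cite{Burdick} and regions of feasible paths \cite{Wenger93,Wenger16} are used to decide which paths a known arm can follow. The kinematic and algorithmic singularities of seven-joint arms are analyzed in \cite{Kreutz,Elias}. Third, roadmap methods search numerically for a continuous single-valued inverse \cite{Hauser,Zhong}, which need not exist. To our knowledge, none of these works characterizes what an arbitrary causal controller can do with bounded torque.

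This paper gives such a characterization and a controller that attains it. Throughout, joints are revolute, there are no joint limits or obstacles, and controllers are deterministic. The contributions are as follows.

\textbf{(a)} Theorem \ref{T1} gives a necessary and sufficient condition for tracking all leaders of bounded velocity, acceleration and jerk near a compact connected region. A bounded jerk is the regularity assumed in \cite{FH}. Necessity holds even for discontinuous controllers with unlimited memory and a perfect model. The bounds on torque and the rate of convergence may depend on the leader. For semialgebraic data the condition is decidable (Corollary \ref{Cor}).

\textbf{(b)} Theorem \ref{T2} gives one distributed controller that works whenever the condition holds. It needs exact measurements and actuators of fixed unknown signs whose effectiveness lies between unknown positive bounds. It needs no regressors and no numerical bounds, and it may start at a singularity or on a wrong inverse branch. Thus ignorance of the model, such faults, and the lack of direct access to the leader do not reduce the family of trackable regions.

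\textbf{(c)} Theorems \ref{T3} and \ref{T4} evaluate the condition for standard arms. A planar arm can track on every compact connected set of points that it can reach without being singular. For the anthropomorphic seven-joint arm the analogous statement is false: tracking all orientations is impossible on two spheres of wrist positions inside the workspace. An eighth joint removes the obstruction.

Section II states the problem. Section III proves the characterization and constructs the controller. Section IV treats specific arms, Section V gives two examples, and Section VI concludes.

\section{Preliminaries and Problem Formulation}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. For $A\in\R^{n\times l}$, let $\sigma(A)=\min_{|\lambda|=1}|A^T\lambda|$. If $\sigma(A)>0$, let $A^+=A^T(AA^T)^{-1}$. The torus $\T^l=(\R/2\pi\mathbb Z)^l$ has the flat distance $d$. Joint trajectories take values in $\R^l$, and configurations are read modulo $2\pi$. The closed $\rho$-neighborhood of a set $D$ is $D_\rho$. We fix a smooth $\beta:\R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

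\subsection{Graph Theory}
The leader is node $0$ and the robots are nodes $1,\dots,N$. The constant weight $a_{ij}$ is positive if robot $i$ receives from node $j\ne i$, and zero otherwise. Let $H\in\R^{N\times N}$ have entries $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $j\ne i$. If every robot is reachable from node $0$, then $-H$ is Hurwitz \cite{Ren}.

\subsection{Problem Formulation}
Robot $i$ has $l_i\ge n$ joints and obeys
\begin{equation}\label{plant}
\begin{aligned}
x_i&=S_i(q_i)\in\R^n,\\
M_i(q_i)\ddot q_i&=B_i(t)\tau_i+f_i(t,q_i,\dot q_i).
\end{aligned}
\end{equation}
Here $\tau_i$ is the commanded torque. The matrix $B_i$ contains the control coefficients and the loss of effectiveness. The term $f_i$ collects Coriolis forces, gravity, friction, disturbances and additive faults. Robot $i$ measures $q_i,\dot q_i,x_i,\dot x_i$. All functions and constants in the first three assumptions are unknown.

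\begin{condition}\label{A1}
$S_i$ and $M_i$ are smooth on $\T^{l_i}$, and $M_i$ is symmetric positive definite. The function $f_i$ is Borel measurable and $|f_i|\le\bar f(1+|\dot q_i|^2)$.
\end{condition}

\begin{condition}\label{A2}
$B_i(t)=\mathrm{diag}\{b_{ij}(t)\}$ is measurable, and $0<\underline b\le\varsigma_{ij}b_{ij}(t)\le\bar b$ for constant signs $\varsigma_{ij}=\pm1$.
\end{condition}

\begin{condition}\label{A3}
The leader's output $x_d$ is bounded, and $\dot x_d$ is bounded and Lipschitz. Robot $i$ receives $x_d(t),\dot x_d(t)$ if $a_{i0}>0$.
\end{condition}

\begin{condition}\label{A4}
Every robot is reachable from node $0$ by a directed path.
\end{condition}

\begin{remark}
When $f_i$ is discontinuous in the state, solutions are taken in Filippov's sense. We use only the bound on $f_i$, which its regularization also satisfies. Assumption \ref{A2} allows a separate sign and fault at each joint. Unlike \cite{FH}, it requires $\underline b>0$, since otherwise a bounded command may be unable even to balance gravity.
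\end{remark}

\begin{problem}\label{P1}
Given offsets $\Delta_i$, find distributed controllers such that $\dot q_i$ and $\tau_i$ are bounded and
\begin{equation}\label{goal}
x_i(t)-x_d(t)\to\Delta_i,\qquad \dot x_i(t)-\dot x_d(t)\to0 .
\end{equation}
\end{problem}

To describe when this is possible, consider one arm and omit its index. A \emph{region} is a nonempty compact connected set $D\subset\R^n$. For an open set $W$ and $\nu>0$, let $\mathcal L(W,\nu)$ be the set of smooth curves $[0,\infty)\to W$ whose first three derivatives are bounded in norm by $\nu$. A \emph{real-time rule} assigns a $C^1$ joint trajectory to each curve in $\mathcal L(W,\nu)$, so that curves that agree on an interval $[0,t]$ receive trajectories that agree on $[0,t]$.

\begin{definition}\label{Def}
A region $D$ is \emph{trackable} if, for some open $W\supset D$ and some $\nu>0$, there is a real-time rule such that for every $x_d\in\mathcal L(W,\nu)$ the velocity $\dot q$ is bounded and Lipschitz, and $S(q(t))-x_d(t)\to0$.
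\end{definition}

\begin{remark}
Suppose that a well-posed causal controller solves Problem \ref{P1} for all leaders with $x_d+\Delta_i\in\mathcal L(W,\nu)$. It is enough that it does so for one known plant, one fault history and one initial state. By \eqref{plant} the accelerations are bounded, so every region in $W$ is trackable by arm $i$.
\end{remark}

Let $J=\partial S/\partial q$, and let $\cR=\{q\in\T^l:\sigma(J(q))>0\}$ be the set of regular configurations. Write $q\sim q'$ if $q$ and $q'$ lie in the same connected component of a manifold $\cR\cap S^{-1}(p)$. This means that they are joined by a self-motion that meets no singularity. A \emph{self-motion flow} is the flow $\Phi^t$ of a smooth vector field on $\T^l$ that lies in $\ker J$ and has compact support in $\cR$. It preserves $S$ and $\cR$, and $\Phi^t(q)\sim q$ for $q\in\cR$.

\begin{lemma}\label{Lflow}
If $q\sim q'$, then $\Phi^1(q)=q'$ for some self-motion flow. Moreover, $u\sim u'$ whenever $u,u'$ are sufficiently close to $q,q'$, respectively, and $S(u)=S(u')$.
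\end{lemma}

\begin{IEEEproof}
If $q=q'$, use the zero field. Otherwise, join them by a smooth embedded arc in their regular fiber. Extend its velocity to a field with compact support in $\cR$, and multiply by $I-J^+J$. For the second claim, take a coordinate box about $q'$ in which $S$ is a projection. The points $\Phi^1(u)$ and $u'$ lie in the same slice of this box, and the slice is connected.
\end{IEEEproof}

\section{Main Result}
We first characterize the trackable regions. We then construct an estimator and a controller that work on all of them.

\subsection{Characterization of Trackable Regions}

\begin{theorem}\label{T1}
For a smooth map $S:\T^l\to\R^n$ and a region $D$, the following are equivalent.

\textbf{(C1)} $D$ is trackable.

\textbf{(C2)} There are a compact set $\cC$ and an open set $\cO$, with $\cC\subset\cO\subset\cR$ and $S(\cC)=D$, such that every $q\in\cO\cap S^{-1}(D)$ satisfies $q\sim q'$ for some $q'\in\cC$.

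\textbf{(C3)} There are a nonempty compact set $\cK\subset\cR$ and $\rho,\Lambda>0$ such that, for all $q\in\cK$ and $p\in D_\rho$, some $q'\in\cK$ satisfies
\begin{equation}\label{lip}
S(q')=p,\qquad d(q,q')\le\Lambda|S(q)-p| .
\end{equation}
\end{theorem}

Condition (C2) says that an arm that has drifted slightly out of $\cC$ can return to $\cC$ by a regular self-motion, which may be long. Condition (C3) makes $p\mapsto\cK\cap S^{-1}(p)$ a set-valued inverse kinematics on $D_\rho$ that is Lipschitz in the Hausdorff distance.

\begin{IEEEproof}
Steps (i)--(iii) prove (C1)$\Rightarrow$(C2), and Step (iv) proves (C2)$\Rightarrow$(C3). The remaining implication is proved after Theorem \ref{T2}.

\textbf{Step (i): obtain uniform bounds.} We use a nesting argument of Banach--Mazur type \cite{Oxtoby}. Fix a rule as in Definition \ref{Def}. By shrinking $W$, we may take it to be the open $2\rho$-neighborhood of $D$, which is connected. Let $W_0$ be the open $\rho$-neighborhood. A \emph{history} is a smooth curve $[0,T]\to W$, with $T>0$, that obeys the three derivative bounds and is constant near $T$. It determines $q$ on $[0,T]$. An extension of a history always means a history.

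There are a history $\gamma_0$ and $U>0$ such that
\begin{equation}\label{U}
|\dot q|\le U,\qquad |\ddot q|\le U\ \text{a.e.}
\end{equation}
along every extension of $\gamma_0$. Otherwise, we could choose successive extensions, with lengths tending to infinity, that violate \eqref{U} for $U=1,2,\dots$. Their union would be a leader on which the rule fails.

Similarly, for each $m\ge1$, the history $\gamma_{m-1}$ has an extension $\gamma_m$, of length $T_m$, such that
\begin{equation}\label{err}
|S(q(t))-\gamma(t)|\le 1/m\quad\text{for } t\ge T_m
\end{equation}
along every extension $\gamma$ of $\gamma_m$. Otherwise, successive extensions would produce a leader whose error exceeds $1/m$ at arbitrarily late times.

Call an extension of $\gamma_m$ of length $T\ge T_m+1$ \emph{$m$-calm} if, on $[T-1,T]$, it lies in $W_0$ and its first three derivatives are bounded by $\nu/2$. Let $\cK_m\subset\T^l$ be the closure of the set of terminal configurations $q(T)$ of $m$-calm histories. These compact sets decrease with $m$. Put $\cK_\infty=\bigcap_m\cK_m$. By moving slowly to any $p\in W_0$ and waiting there, we obtain an $m$-calm history that ends at $p$. Hence \eqref{err} and compactness give $S(\cK_\infty)\supset W_0$.

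\textbf{Step (ii): prove that $\cK_\infty\subset\cR$.} Choose $\mu\in(0,\rho)$ with $\mu|\beta^{(j)}|\le\nu/2$ for $j=1,2,3$. Let $\gamma$ be $m$-calm with length $T$, let $|\lambda|=1$, and let $0<\theta\le1$. Then
\[
\gamma'(t)=\gamma(t)+\mu\theta^3\beta\big((t-T+\theta)/\theta\big)\lambda
\]
is another extension of $\gamma_m$. The corresponding joint trajectories $q$ and $q'$ agree up to time $T-\theta$. By \eqref{U}, $|q'(T)-q(T)|\le U\theta^2$. Let $c_S$ bound the second derivative of $S$. By \eqref{err} and Taylor's formula,
\begin{align*}
\mu\theta^3-2/m&\le\lambda^T\big[S(q'(T))-S(q(T))\big]\\
&\le U\theta^2|J(q(T))^T\lambda|+c_SU^2\theta^4 .
\end{align*}
Fix $\theta$ with $c_SU^2\theta\le\mu/2$. Minimizing over $\lambda$ and letting $m\to\infty$ gives $\sigma(J)\ge\mu\theta/(2U)$ on $\cK_\infty$.

\textbf{Step (iii): construct $\cC$ and $\cO$.} Let $q\in\cK_\infty$ with $p=S(q)\in D$. Choose $m$-calm histories with terminal configurations $q_m\to q$. Their end points $p_m$ tend to $p$. For $p'\ne p$ close to $p$, define $\theta\le1$ by $\mu\theta^3=2|p'-p|$. Append to the $m$-th history the motion
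\[
p_m+\beta(t/\theta)(p'-p_m),\qquad 0\le t\le\theta .
\]
For large $m$ the result is again $m$-calm. By \eqref{U}, its terminal configuration is within $U\theta$ of $q_m$. Passing to a subsequence, we obtain $q'\in\cK_\infty$ with
\begin{equation}\label{open}
S(q')=p',\qquad d(q,q')\le U(2|p'-p|/\mu)^{1/3}.
\end{equation}

Put $\cC=\cK_\infty\cap S^{-1}(D)$. By Step (ii), each $q\in\cC$ has an open coordinate box in $\cR$ in which $S$ is a projection. By \eqref{open}, we can shrink the base of the box until every slice meets $\cK_\infty$. The union $\cO$ of these boxes satisfies (C2).

\textbf{Step (iv): prove that (C2) implies (C3).} Choose $\kappa>0$ such that $\cC'=\{q:\kappa d(q,\cC)\le3\}$ lies in $\cO$. By Lemma \ref{Lflow}, each point of $\cC'\cap S^{-1}(D)$ has a neighborhood on which $\kappa d(\Phi^1(\cdot),\cC)<1$ for some self-motion flow. By compactness, there are finitely many flows $\Phi_a$ and $\rho>0$ such that
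\[
V(q)=\min_{a,\ 0\le t\le1}\big\{t+\kappa d(\Phi_a^t(q),\cC)\big\}
\]
satisfies
\begin{equation}\label{V2}
V\le2\quad\text{on }\cC'\cap S^{-1}(D_\rho).
\end{equation}
The function $V$ is Lipschitz. Let $L$ bound both its Lipschitz constant and the speeds of the flows. Put $\cK=\{V\le2\}$. This set is compact and contains $\cC$. It lies in $\cR$, because each of its points is carried into $\cC'$ by one of the flows.

Suppose that $S(u)\in D_\rho$ and $V(u)=2+\epsilon$ with $0<\epsilon\le1$. Let $(a,t)$ attain the minimum, so that $\Phi_a^t(u)\in\cC'$. If $t\ge\epsilon$, then $V(\Phi_a^\epsilon(u))\le V(u)-\epsilon=2$. If $t<\epsilon$, then $V(\Phi_a^t(u))\le2$ by \eqref{V2}. In both cases the fiber through $u$ contains a point of $\cK$ within $L\epsilon$ of $u$.

By the implicit function theorem and compactness, there are $\eta,c>0$ with the following property. If $q\in\cK$ and $|p-S(q)|\le\eta$, then some $u$ has $S(u)=p$ and $d(q,u)\le c|p-S(q)|$. Decrease $\eta$ and $\rho$ so that $Lc\eta\le1$ and $\rho\le\eta$. Then $V(u)\le2+Lc|p-S(q)|\le3$. For $p\in D_\rho$, the preceding paragraph gives \eqref{lip} with $\Lambda=c+L^2c$, provided $|p-S(q)|\le\eta$.

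Since $S(\cC)=D$ and $\rho\le\eta$, it follows that $S(\cK)\supset D_\rho$. As $\T^l$ has finite diameter, enlarging $\Lambda$ covers the case $|p-S(q)|>\eta$.
\end{IEEEproof}

\subsection{Distributed Leader Estimator Design}
\textit{\underline{\textbf{Distributed Estimator}}}: as in \cite{FH}, each robot first reconstructs its own reference. Asymptotic reconstruction is enough here, so a linear consensus filter with a growing gain can be used:
\begin{equation}\label{est}
\begin{aligned}
\dot\xi_i&=-(1+t)\sum_{j=0}^Na_{ij}(\xi_i-\xi_j),\quad \xi_0=\dot x_d+x_d,\\
\dot\chi_i&=-\chi_i+\xi_i+\Delta_i .
\end{aligned}
\end{equation}

\begin{lemma}\label{Lest}
Under Assumptions \ref{A3} and \ref{A4}, the signals $\xi_i,\chi_i,\dot\chi_i,\ddot\chi_i$ are bounded, $\chi_i-x_d\to\Delta_i$, and $\dot\chi_i-\dot x_d\to0$.
\end{lemma}

\begin{IEEEproof}
Let $v$ stack the vectors $(1+t)(\xi_i-\xi_0)$. In the time $t'=t+t^2/2$,
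\[
dv/dt'=-(H\otimes I_n)v+(1+t)^{-2}v-1_N\otimes\dot\xi_0 .
\]
This is a Hurwitz system with a vanishing perturbation and a bounded input, so $v$ is bounded. Hence $\xi_i-\xi_0\to0$, and $\dot\xi_i$ is bounded by \eqref{est}. The error $\tilde\chi_i=\chi_i-x_d-\Delta_i$ obeys $\dot{\tilde\chi}_i=-\tilde\chi_i+\xi_i-\xi_0$, and $\ddot\chi_i=-\dot\chi_i+\dot\xi_i$. The claims follow.
\end{IEEEproof}

\subsection{Fault-Tolerant Task-Space Tracking Control}
We again omit the robot's index. The controller passes through \emph{levels} $k$. The first level is the least $k\ge2$ with $|\dot q(0)|\le2^{k-1}$. Let $t_k$ be the starting time of level $k$, and put
\[
h=k^{-4},\qquad \delta(t)=h^2/(1+t).
\]
As $k$ increases, let $\Sigma_k$ run cyclically through the $2^l$ diagonal sign matrices. All ties below are broken by a fixed rule.

\textit{\underline{\textbf{Fault-Tolerant Controller}}}: a planner supplies signals $r(t)\in\R^l$, $\hat J(t)\in\R^{n\times l}$ and $P(t)\in\R^{l\times n}$. The torque is
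\begin{subequations}\label{ctrl}
\begin{align}
w&=x-\chi-\hat J(q-r),& y&=q-r+Pw,\\
s&=\dot y+y,& \tau&=-8^k\Sigma_k\,s/\delta(t).
\end{align}
\end{subequations}
The derivative $\dot y$ is computed from the measured velocities. Level $k$ ends, and level $k+1$ begins, as soon as
\begin{equation}\label{stop}
|s|=\delta,\quad\text{or}\quad|\dot q|=2^k,\quad\text{or a list is empty},
\end{equation}
where the lists are defined next.

\textit{\underline{\textbf{Planner}}}: the planner starts afresh at each level. To \emph{move} a signal during an interval means to interpolate between its two end values using $\beta$, rescaled to that interval. For $r$ we use a shortest segment of the torus.

\emph{1) Survey.} Let $Z\subset\T^l$ be the grid of mesh $2\pi h$, and keep $P=0$, $\hat J=0$. For $0\le\theta\le1$, set
\[
r(t_k+\theta)=q(t_k)+\theta(1-\theta)^2\dot q(t_k)+\beta(\theta)(z-q(t_k)),
\]
where $z$ is a nearest grid point. Then move $r$ through all other points of $Z$, using one time unit per move. On arrival at $z$, record the measurement $x$ as $\hat S_z$. Let $\hat J_z$ be the matrix with columns $(\hat S_{z+2\pi he_j}-\hat S_z)/(2\pi h)$, where the $e_j$ are the coordinate vectors. Call $z,z'\in Z$ \emph{adjacent} if
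\[
d(z,z')\le k^{-3}\quad\text{and}\quad\|\hat J_z-\hat J_{z'}\|\le1/k .
\]

\emph{2) Lists.} From the end of the survey, sample $\chi$ with period $h$. Round the samples to points $p_0,p_1,\dots$ of $h\mathbb Z^n$. When a point $p$ first occurs, create the list
\begin{equation}\label{list}
F(p)=\{z\in Z:|\hat S_z-p|\le k^{-3},\ \sigma(\hat J_z)\ge2/k\}.
\end{equation}
At sample $j\ge1$, declare $p_{j-1}$ and $p_j$ to be \emph{linked} for the rest of the level. Then repeat the following operation until it no longer applies: delete $z$ from $F(p)$ if, for some $p'$ linked to $p$, no member of $F(p')$ is adjacent to $z$.

\emph{3) Motion.} At sample $j$, if no list is empty, choose $z_j\in F(p_j)$. For $j\ge1$, choose it adjacent to $z_{j-1}$ whenever possible. Then do one of the following during the next period.
\begin{itemize}
\item If $j\ge1$ and $z_j$ is adjacent to $z_{j-1}$, make a \emph{short move}: move $(r,\hat J)$ to $(z_j,\hat J_{z_j})$ while keeping $P=\hat J^+$.
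\item Otherwise, make a \emph{transfer} in three equal parts: move $P$ to $0$, then move $(r,\hat J)$ to $(z_j,\hat J_{z_j})$, then move $P$ to $\hat J_{z_j}^+$.
\end{itemize}
During a short move $\sigma(\hat J)\ge1/k$. Hence $P$ is well defined, and $\|P\|\le k$ at all times.

\begin{remark}
Switching through candidates when an error envelope is reached is a classical idea \cite{Martensson,Miller}. The deletion rule is arc consistency \cite{Mackworth}, and it can also be read as a discrete viability computation \cite{SaintPierre}. In \cite{Hauser}, a constraint satisfaction problem selects one configuration from each list. Here several configurations are retained, so no single-valued inverse is needed.
\end{remark}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A4} hold. Suppose that, for each $i$, the distance from $x_d(t)+\Delta_i$ to some region $D_i$ tends to zero, where $D_i$ satisfies (C3) for $S_i$. Then \eqref{est}--\eqref{list} solve Problem \ref{P1} from every initial state. More precisely, every maximal solution exists for all $t\ge0$, passes through finitely many levels, has bounded $\dot q_i$ and $\tau_i$, and satisfies \eqref{goal}. The controller does not depend on the regions $D_i$.
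\end{theorem}

\begin{IEEEproof}
The estimator is independent of the robots' motions, so it suffices to treat one robot. Each level starts with $y=s=0$ and $|\dot q|\le2^{k-1}$, and therefore has positive duration. During level $k$, \eqref{stop} and $\dot y=-y+s$ give
\begin{equation}\label{basic}
|\tau|\le8^k,\quad|\dot q|\le2^k,\quad|y|\le h^2,\quad|\dot y|\le2h^2 .
\end{equation}
In particular, the solution cannot escape during a level.

\textbf{Step (i): a level that never ends achieves tracking.} Since $\chi$ is bounded, only finitely many lists and links are created. The lists are therefore eventually constant. From then on, the deletion rule guarantees that $F(p_j)$ has a member adjacent to $z_{j-1}$. All later moves are short, so $\hat JP=I$ and
\[
\hat Jy=x-\chi .
\]
Since $|s|\le\delta\to0$, we have $y,\dot y\to0$. The signal $\hat J$ and its derivative are bounded. Thus $x-\chi\to0$ and $\dot x-\dot\chi\to0$, and Lemma \ref{Lest} gives \eqref{goal}.

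It remains to show that level $k$, if reached, never ends when $k$ is large and $\Sigma_k=\mathrm{diag}\{\varsigma_j\}$. Such levels occur in the cyclic order, so this also proves that the number of levels is finite. Below, $c$ denotes constants and $\mathrm{poly}(k)$ denotes polynomials in $k$. Neither depends on the level or on $t_k$.

\textbf{Step (ii): no list becomes empty.} During the survey $y=q-r$. By \eqref{basic},
\begin{equation}\label{data}
|\hat S_z-S(z)|\le ch^2,\qquad\|\hat J_z-J(z)\|\le ch .
\end{equation}
The survey lasts at least $k$ time units. Hence all $p_j$ lie in $D_\rho$ for large $k$. Linked points are at distance at most $ch$, because $\dot\chi$ is bounded.

Let $F^*(p)$ be the set of grid points within $\pi\sqrt l\,h$ of $\cK\cap S^{-1}(p)$. It is nonempty for $p\in D_\rho$. The function $\sigma(J)$ has a positive minimum on $\cK$, and $h=k^{-4}$. By \eqref{data}, $F^*(p)$ is therefore contained in the initial list \eqref{list} for large $k$.

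If $p,p'$ are linked and $z\in F^*(p)$, then \eqref{lip} gives $z'\in F^*(p')$ with $d(z,z')\le ch$. By \eqref{data}, $z$ and $z'$ are adjacent for large $k$. By induction on the deletions, no member of $F^*(p)$ is ever deleted from $F(p)$.

\textbf{Step (iii): the arm stays near $r$.} Whenever $P\ne0$, the pair $(r,\hat J)$ equals $(z,\hat J_z)$ for one of the two most recently chosen grid points, or interpolates between two such points that are adjacent. By \eqref{list} and \eqref{data},
\begin{equation}\label{near}
|S(r)-\chi|+\|J(r)-\hat J\|\le ck^{-3}\quad\text{if }P\ne0 .
\end{equation}
Consider a time at which $|q-r|\le k^{-3/2}$. If $P\ne0$, Taylor's formula and \eqref{near} give $|w|\le ck^{-3}$. Whether or not $P=0$, it follows that
\begin{equation}\label{qr}
|q-r|\le|y|+|Pw|\le ck^{-2}.
\end{equation}
For large $k$ this is strictly less than $k^{-3/2}$. Since $q(t_k)=r(t_k)$, continuity shows that \eqref{qr} holds throughout the level.

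Differentiating $y$ gives $\dot y=A\dot q+g$, where
\begin{align*}
A&=I+P\big(J(q)-\hat J\big),\\
g&=-\dot r+\dot Pw+P\big[\hat J\dot r-\dot{\hat J}(q-r)-\dot\chi\big].
\end{align*}
By \eqref{near} and \eqref{qr},
\begin{equation}\label{AI}
\|A-I\|\le c/k .
\end{equation}

\textbf{Step (iv): the velocity threshold is not reached.} During the first time unit, $P=0$, $|\dot r|\le2^{k-1}+c$ and $|\ddot r|\le c2^k$. Hence $|\dot q|\le|\dot r|+|\dot y|<2^k$ for large $k$.

Afterwards, every move lasts at least $h/3$. Moreover, $\|\hat J\|\le c$, and $\|(\hat J\hat J^T)^{-1}\|\le k^2$ during short moves. The first two derivatives of $r,\hat J,P$ are thus bounded by $\mathrm{poly}(k)$. Since $|w|\le c$, we get $|g|\le\mathrm{poly}(k)$. By \eqref{AI}, $|\dot q|\le2(|\dot y|+|g|)<2^k$ for large $k$. The same bounds, with Lemma \ref{Lest}, show that
\begin{equation}\label{rest}
|\dot A\dot q+\dot g+\dot y|+|f|\le\mathrm{poly}(k)\,4^k
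\end{equation}
almost everywhere during the whole level.

\textbf{Step (v): the threshold on $s$ is not reached.} Put $\zeta=s/\delta$, so that $|\zeta|\le1$. By \eqref{plant},
\[
M\dot s=MAM^{-1}(-8^kB\Sigma_k\zeta+f)+M(\dot A\dot q+\dot g+\dot y).
\]
We have $B\Sigma_k\ge\underline bI$, and $\|MAM^{-1}-I\|\le c/k$ by \eqref{AI}. For $V_s=\zeta^TM\zeta$ and large $k$, \eqref{rest} gives
\begin{align*}
\delta\dot V_s&=2\zeta^TM\dot s+\delta\zeta^T\dot M\zeta-2\dot\delta V_s\\
&\le-\underline b\,8^k|\zeta|^2+\mathrm{poly}(k)\,4^k
\end{align*}
almost everywhere. Let $\underline mI\le M\le\bar mI$ with $\underline m>0$. If $V_s\ge\underline m/4$, then $|\zeta|^2\ge\underline m/(4\bar m)$, and the right-hand side is negative for large $k$. The function $V_s$ is locally absolutely continuous and $V_s(t_k)=0$. Hence $V_s\le\underline m/4$ and $|s|\le\delta/2$.

None of the events in \eqref{stop} occurs, and the proof is complete.
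\end{IEEEproof}

\begin{IEEEproof}[Completion of the proof of Theorem \ref{T1}]
If $D$ satisfies (C3), then so does $D_{\rho/2}$. Apply Theorem \ref{T2} to a single robot with $M=B=I$, $f=0$, $\Delta=0$ and a fixed initial state. Its solutions are unique and depend causally on the leader. They define the required rule, with $W$ the interior of $D_{\rho/2}$ and with any $\nu$.
\end{IEEEproof}

\begin{remark}
Theorem \ref{T2} is a solvability result. It gives no a priori bound on the transient or on the final level, and the survey is exponential in $l$. The gains $1+t$ and $1/\delta$ grow without bound, although the torque is bounded. No robustness to measurement noise is claimed.
\end{remark}

\subsection{Checking the Condition}

\begin{corollary}\label{Cor}
Let $D$ be a region.

(a) If $l=n$, then $D$ is trackable if and only if $S$ restricts to a covering map from some compact subset of $\cR$ onto $D$.

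(b) Suppose that a compact $\cC\subset\cR$ has $S(\cC)=D$, and that $q\sim q'$ for all $q,q'\in\cC$ with $S(q)=S(q')$. Then $D$ is trackable.

(c) Trackability is decidable when $S$ is polynomial in the sines and cosines of the joint angles, $D$ is semialgebraic, and both are given with real algebraic coefficients.
\end{corollary}

\begin{IEEEproof}
(a) Here $\sim$ is equality, and $S$ is a local diffeomorphism on $\cR$. So (C2) asks for a compact $\cC\subset\cR$ that is relatively open in $S^{-1}(D)$ and maps onto $D$. These are exactly the compact subsets of $\cR$ that cover $D$.

(b) Suppose that no neighborhood of $\cC$ satisfies (C2). Then there are $q_m\to q\in\cC$ and $q_m'\to q'\in\cC$, with $q'_m\in\cC$, $S(q_m)=S(q_m')$ and $q_m\not\sim q_m'$. Since $q\sim q'$, this contradicts Lemma \ref{Lflow}.

(c) Regard $\T^l$ as an algebraic subset of $\R^{2l}$. We use three standard facts \cite{BPR}. First-order sentences over the reals are decidable. Connected components of semialgebraic sets are computable. Finally, by Hardt's theorem, a continuous semialgebraic map is semialgebraically a product over each piece of a finite semialgebraic partition of its target. Such a partition can be found by enumeration, because the correctness of a candidate is first-order.

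Partition $D$ into connected pieces $D^\alpha$ over which $S|_{\cR}$ is a product. Call the finitely many components of the sets $\cR\cap S^{-1}(D^\alpha)$ \emph{sheets}. Each nonempty fiber of a sheet is one $\sim$-class.

Given (C2), let $\mathcal Y$ be the union of the classes that meet $\cC$. By Lemma \ref{Lflow}, it is relatively open in $S^{-1}(D)$. For a sheet $\mathcal S$ over $D^\alpha$, the set $S(\cO\cap\mathcal S)=S(\cC\cap\mathcal S)$ is both open and closed in $D^\alpha$. Hence $\mathcal Y$ is a union of sheets. It maps onto $D$, and for some $\epsilon>0$ each of its classes meets
\[
\cC_\epsilon=\{q\in S^{-1}(D):\operatorname{dist}(q,S^{-1}(D)\setminus\mathcal Y)\ge\epsilon\}.
\]
Conversely, any relatively open union of sheets with these two properties gives (C2) with $\cC=\cC_\epsilon$. Each of the finitely many unions can be tested by a first-order sentence.
\end{IEEEproof}

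\section{Application to Planar and Spatial Arms}
\subsection{Orientation Tasks}
Theorem \ref{T1} also holds when the task space is $SO(3)$ or $\R^3\times SO(3)$. Leaders and neighborhoods are then taken in that manifold, and $\cR$ is the set where $S$ is a submersion.

To see this, add six simulated joints with dynamics $\ddot\vartheta=\tau_\vartheta$. Replace the output rotation $R(q)$ by $R(q)e^{Y(\vartheta)}\in\R^9$, where $Y(\vartheta)$ is the symmetric matrix with independent entries $\sin\vartheta_j$. By the polar decomposition, $(R,Y)\mapsto Re^Y$ is a diffeomorphism onto an open subset of $\R^9$. In these coordinates, the new kinematic map is the product of $S$ with six sine functions. Each of (C1)--(C3) passes to the enlarged arm by using the branch of arcsine near zero. Each passes back by restricting the task to $Y=0$ and discarding $\vartheta$. Theorem \ref{T2}, applied to the enlarged arm with zero offset, supplies the controller.

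Let $R_y,R_z$ denote rotations about the coordinate axes, and put
\[
E(v)=R_z(v_1)R_y(v_2)R_z(v_3),\qquad v\in\T^3 .
\]
Then $e_z^TE(v)e_z=\cos v_2$. Each of the sets $\{\pm\sin v_2>0\}$ is mapped diffeomorphically onto $\{R:|e_z^TRe_z|<1\}$.

\begin{lemma}\label{Lcone}
Let a unit vector $e(\psi)$ be rotated by the angle $\psi$ about a fixed axis with which it makes an angle $\alpha\in(0,\pi)$. Let $e'$ be a unit vector. Then $|e^Te'|=1$ for at most two values of $\psi$ modulo $2\pi$. From any other value, one can turn to a value with $|e^Te'|\le|\cos\alpha|$ while keeping $|e^Te'|<1$.
\end{lemma}

\begin{IEEEproof}
We have $e^Te'=a_0+a_1\cos(\psi-\psi_0)$ with $|a_0|\le|\cos\alpha|<1$. Its modulus can equal $1$ only at $\psi_0$ and $\psi_0+\pi$. Turn to a nearest one of $\psi_0\pm\pi/2$.
\end{IEEEproof}

\subsection{Planar Arms and Gimbals}

\begin{theorem}\label{T3}
(a) For a planar arm $S(q)=\sum_{j=1}^l\ell_je^{\mathrm i(q_1+\dots+q_j)}$ with $\ell_j>0$, a region $D$ is trackable if and only if $D\subset S(\cR)$.

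(b) For the four-axis gimbal $S(\psi,v)=R_y(\psi)E(v)$, all of $SO(3)$ is trackable.
\end{theorem}

\begin{IEEEproof}
(a) Necessity follows from (C2). A configuration is singular exactly when its links are collinear. For $p\in S(\cR)$, each of the numbers $\ell_1,\dots,\ell_l,|p|$ is therefore less than the sum of the others. Under these inequalities there is a convex counterclockwise polygon, inscribed in a circle, with these sides in this order, and it is unique up to a rigid motion \cite{Pinelis}. The last side is omitted if $p=0$.

Let $\cC$ be the set of configurations over $D$ that form such a polygon. They are regular. Their circumradii are bounded, since otherwise a limit over $D$ would have one side equal to the sum of the others. Hence $\cC$ is compact. Over $p\ne0$ it has one point. Over $p=0$ it is a circle obtained by turning the first joint. Corollary \ref{Cor}(b) applies.

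(b) Take $\cO=\{\sin v_2>0\}$ and $\cC=\{v_2=\pi/2\}$. Over a rotation $R$, a self-motion is obtained by turning $\psi$ and setting $E(v)=R_y(-\psi)R$. Lemma \ref{Lcone}, with $e=R_y(\psi)e_z$, $e'=Re_z$ and $\alpha=\pi/2$, gives (C2).
\end{IEEEproof}

Part (b) expresses the classical use of a fourth gimbal against gimbal lock in the form needed below.

\subsection{Arms with a Spherical Wrist}
A seven-joint arm with an orthogonal spherical wrist has kinematics
\begin{equation}\label{seven}
S(u,v)=\big(\Pi(u),\,Q(u)E(v)\big),\quad u\in\T^4,\ v\in\T^3 .
\end{equation}
Here $\Pi(u)\in\R^3$ is the wrist center and $Q(u)\in SO(3)$ is the forearm frame. We allow arbitrary smooth $\Pi$ and $Q$, which includes arms with fewer joints. The \emph{anthropomorphic arm} \cite{Hollerbach} has
\begin{equation}\label{anth}
\begin{aligned}
Q(u)&=E(u_1,u_2,u_3)R_y(u_4),\\
\Pi(u)&=\ell_1E(u_1,u_2,u_3)e_z+\ell_2Q(u)e_z ,
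\end{aligned}
\end{equation}
with $\ell_1,\ell_2>0$. Its \emph{shell} is $\{p:|\ell_1-\ell_2|<|p|<\ell_1+\ell_2\}$.

\begin{theorem}\label{T4}
Let $\Omega\subset\R^3$ be a region, and let $D=\Omega\times SO(3)$.

(a) For any arm \eqref{seven}, $D$ is not trackable if $\Omega$ contains a sphere that encloses a point outside $\Pi(\T^4)$.

(b) For the anthropomorphic arm and $\Omega$ in its shell, $D$ is trackable if and only if $\Omega$ meets neither of the spheres $|p\pm\ell_1e_z|=\ell_2$.

(c) For the eight-joint arm $\big(\Pi(u),Q(u)R_y(\psi)E(v)\big)$, with $\Pi,Q$ as in \eqref{anth}, $D$ is trackable for every $\Omega$ in the shell.
\end{theorem}

If $\ell_1\ne\ell_2$, the shell contains spheres about the unreachable origin. So (a) and (c) show that, with such a wrist, eight is the least number of joints that allows all poses over a sphere enclosing an unreachable point to be tracked.

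\begin{IEEEproof}
\textbf{Step (i): only closed self-motions of $\Pi$ can be used.} Suppose that $\cK$ satisfies (C3) for \eqref{seven} and $D$. Every Lipschitz path in $D$, on a compact interval, has a continuous lift in $\cK$ from any point of $\cK$ over its start. This follows by applying \eqref{lip} along finer and finer partitions and using the Arzel\`a--Ascoli theorem.

Let $\cK'$ be the projection of $\cK$ to $\T^4$. It is compact and consists of regular points of $\Pi$. Let $p\in\Omega$, and let $\Gamma$ be a component of the regular part of $\Pi^{-1}(p)$ that meets $\cK'$. We claim that $\Gamma$ is a circle.

Otherwise there is a diffeomorphism $\bar u:\R\to\Gamma$. The set $\cK'\cap\Gamma$ is compact, so it lies in $\bar u((-T,T))$ for some $T$. Consider the path
\[
\gamma(\phi)=\big(p,Q(\bar u(\phi))\big),\qquad -T\le\phi\le T .
\]
Starting from a point of $\cK$ that projects into $\Gamma$, lift a path in $\{p\}\times SO(3)$ that ends at $\gamma(-T)$, and then lift $\gamma$. The latter lift has the form $(\bar u(\psi(\phi)),v(\phi))$ with $|\psi|<T$. The function $\psi(\phi)-\phi$ changes sign, so its zero set is a nonempty, closed, proper subset of $[-T,T]$.

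At a zero we have $E(v)=I$, so $v=(t,0,-t)$ for some $t$. This configuration is regular for $S$. Near it, the set $\{(\phi,q):S(q)=\gamma(\phi)\}$ is therefore a manifold of dimension $1+7-6=2$. It contains the surface $\{(\phi,\bar u(\phi),t,0,-t)\}$ and hence locally coincides with it. Thus $\psi(\phi)=\phi$ nearby, and the zero set is also open. This contradiction proves the claim.

\textbf{Step (ii): prove (a).} Suppose that $D$ is trackable, and let $\mathbb S\subset\Omega$ be a sphere enclosing $o\notin\Pi(\T^4)$. Let $\mathcal M$ be the union of the circles of Step (i) over $\mathbb S$. Each such circle $\Gamma$ is compact and regular, so it has a neighborhood $\Gamma\times(\text{closed ball})$ on which $\Pi$ is the projection. By \eqref{lip}, if the ball is small, every circle of this tube over $\mathbb S$ meets $\cK'$. Hence $\mathcal M$ is relatively open in $\Pi^{-1}(\mathbb S)$. Finitely many of these tubes cover $\cK'\cap\Pi^{-1}(\mathbb S)$, and their parts over $\mathbb S$ make up $\mathcal M$. So $\mathcal M$ is compact.

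By Ehresmann's theorem, the proper submersion $\Pi:\mathcal M\to\mathbb S$ is a fiber bundle. We finish with a homotopy argument in the manner of \cite{Gottlieb}. The fiber is a union of circles, whose second homotopy group vanishes. Hence $\pi_3(\mathcal M)\to\pi_3(\mathbb S)=\mathbb Z$ is onto. But the bundle map factors as
\[
\mathcal M\subset\T^4\xrightarrow{\ \Pi\ }\R^3\setminus\{o\}\longrightarrow\mathbb S,
\]
where the last map is radial retraction from $o$. This contradicts $\pi_3(\T^4)=0$.

\textbf{Step (iii): prove sufficiency in (b).} For $p$ in the shell, $|p|$ determines $u_4$ up to sign, and $\sin u_4\ne0$. Given $u_4$, the shoulder rotation $E(u_1,u_2,u_3)$ is determined up to a rotation about $p$. We call this family the swivel circle. Along it, the elbow runs through all points at distance $\ell_1$ from $0$ and $\ell_2$ from $p$. The upper-arm and forearm directions rotate about $p$. Over $\Omega$, the cosines of their angles with $p$ are bounded in modulus by some $c_0<1$.

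If $\Omega$ avoids the two spheres, the elbow is never at $\pm\ell_1e_z$. Then $\sin u_2\ne0$ on the compact set $\Pi^{-1}(\Omega)$, and the arm can swivel freely. Take
\begin{align*}
\cO&=\{\sin u_2>0,\ \sin u_4>0,\ \sin v_2>0\},\\
\cC&=\{(u,v)\in\cO:\Pi(u)\in\Omega,\ |\cos v_2|\le c_0\}.
\end{align*}
On $\cO$ the shoulder and the wrist each generate all angular velocities, and the elbow changes $|p|$. So $\cO\subset\cR$, and $\cC$ is compact. Over a pose $(p,R)$ we have $\cos v_2=(Qe_z)^TRe_z$. Lemma \ref{Lcone}, applied to the forearm direction $Qe_z$, gives (C2).

\textbf{Step (iv): prove necessity in (b).} Suppose that $p\in\Omega$ lies on one of the two spheres. By Step (i), it suffices to show that no regular component $\Gamma$ of $\Pi^{-1}(p)$ is a circle. Assume that one is.

If $\sin u_2\ne0$ on $\Gamma$, then the shoulder rotation maps $\Gamma$ locally diffeomorphically into a swivel circle. By compactness the map is onto. This is impossible, since one swivel position has its elbow at $\pm\ell_1e_z$.

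So $\Gamma$ contains a point $u$ with $\sin u_2=0$. The circle
\[
\Gamma'=\{(u_1+t,\ u_2,\ u_3-t\cos u_2,\ u_4):t\in\R\}
\]
lies in $\Pi^{-1}(p)$. Its intersection with $\Gamma$ is nonempty, open and closed in $\Gamma'$, so $\Gamma'\subset\Gamma$. At the point of $\Gamma'$ whose third coordinate is $\pi/2$, all three shoulder axes lie in the plane of the two links. They all move the wrist center normally to this plane, so $\Pi$ has rank at most two there. This contradicts the regularity of $\Gamma$.

\textbf{Step (v): prove (c).} For the position map $\Pi$ alone, take $\cO=\{\sin u_2>0,\ \sin u_4>0\}$. Let $\cC$ be its part over $\Omega$ on which $|\cos u_2|\le c_0$. Lemma \ref{Lcone}, applied to the upper-arm direction and $e_z$, gives (C2) for every $\Omega$ in the shell.

Let $\cK_1$ be a set as in (C3) for $\Pi$, and let $\cK_2$ be one for the gimbal of Theorem \ref{T3}(b). The product $\cK_1\times\cK_2$ consists of regular configurations of the eight-joint arm. Given a point of it and a target $(p,R)$, first choose $u'\in\cK_1$ over $p$ by \eqref{lip}. Then choose gimbal angles in $\cK_2$ over $Q(u')^TR$ by \eqref{lip}. Since $Q$ is Lipschitz, the total displacement is at most a constant times the change of pose. This is (C3).
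\end{IEEEproof}

\section{Illustrative Examples}
\subsection{A Trackable Region That Requires Discontinuity}
Take three planar links of unit length, and let $D$ be the disc of radius $5/2$ about the base. It is trackable by Theorem \ref{T3}(a). However, no rule in which $q(T)\in\R^3$ depends continuously on the history can track it. This excludes, in particular, locally Lipschitz dynamic feedback. The argument is a winding obstruction of the kind used in \cite{BW}.

After any history that ends at rest at the origin, let the leader move radially to $\frac52e^{\mathrm i\phi}$, with a time profile independent of $\phi$. On arrival, $q_1$ is a continuous, real-valued, $2\pi$-periodic function of $\phi$. Hence $e^{\mathrm iq_1}=-e^{\mathrm i\phi}$ for some $\phi$, and for this direction the error is at least $3/2$. Returning to the origin and repeating gives a leader whose error does not tend to zero. So some discontinuity in the controller of Theorem \ref{T2} is unavoidable.

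\subsection{Avoidable Singularities Without Trackability}
Take the anthropomorphic arm with $\ell_1=\ell_2=1$, and let $p=(1,0,1)$. This point lies inside the shell, with the elbow bent at a right angle. For every orientation $R$, Lemma \ref{Lcone} shows that $\sin u_2\sin v_2=0$ at no more than four positions on a swivel circle. Every pose $(p,R)$ therefore has regular configurations.

Nevertheless $|p-e_z|=1$, so $\{p\}\times SO(3)$ is not trackable by Theorem \ref{T4}(b). For every causal controller and every $\nu>0$, some leader with derivative bounds $\nu$, staying as close to this set as we please, forces unbounded joint velocity, unbounded torque, or an error that does not tend to zero.

\section{Conclusion}
For revolute arms without joint limits, we characterized the regions near which every leader of bounded velocity, acceleration and jerk can be tracked causally with bounded joint velocities and torques. The condition is purely kinematic. Under Assumptions \ref{A1}--\ref{A4} and exact measurements, one distributed controller attains it without a model. The condition also locates an obstruction for seven-joint arms with a spherical wrist that no deterministic causal controller can overcome. Joint limits, measurement noise, useful transient bounds, and necessity for leaders with a bounded fourth derivative are not treated here.

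\begin{thebibliography}{99}
\bibitem{Cheah} C. C. Cheah, C. Liu, J.-J. E. Slotine, ``Adaptive tracking control for robots with unknown kinematic and dynamic properties,'' \emph{Int. J. Robot. Res.}, 25(3): 283--296, 2006.

\bibitem{Wang} H. Wang, ``Task-space synchronization of networked robotic systems with uncertain kinematics and dynamics,'' \emph{IEEE Trans. Autom. Control}, 58(12): 3169--3174, 2013.

\bibitem{FH} Z. Feng, G. Hu, ``Fault-tolerant formation tracking of heterogeneous multi-agent systems with time-varying actuator faults and its application to task-space cooperative tracking of manipulators,'' arXiv:2009.10700, 2020.

\bibitem{Recent} R. Wang, W. Chen, S. Wang, B. Huang, Y. Zhang, L. Hao, ``Integrated planning and control for obstacle-aware spill-free liquid transport,'' arXiv:2611.37555, 2026.

\bibitem{Hollerbach} J. M. Hollerbach, ``Optimum kinematic design for a seven degree of freedom manipulator,'' in \emph{Robotics Research: The Second International Symposium}, MIT Press, 1985.

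\bibitem{Gottlieb} D. H. Gottlieb, ``Topology and the robot arm,'' \emph{Acta Appl. Math.}, 11: 117--121, 1988.

\bibitem{BW} D. R. Baker, C. W. Wampler, ``On the inverse kinematics of redundant manipulators,'' \emph{Int. J. Robot. Res.}, 7(2): 3--21, 1988.

\bibitem{Pavesic} P. Pave\v{s}i\'c, ``A topologist's view of kinematic maps and manipulation complexity,'' arXiv:1707.03899, 2017.

\bibitem{Burdick} J. W. Burdick, ``On the inverse kinematics of redundant manipulators: Characterization of the self-motion manifolds,'' \emph{IEEE Int. Conf. Robot. Autom.}, 1989.

\bibitem{Wenger93} P. Wenger, P. Chedmail, F. Reynier, ``A global analysis of following trajectories by redundant manipulators in the presence of obstacles,'' \emph{IEEE Int. Conf. Robot. Autom.}, 1993.

\bibitem{Wenger16} P. Wenger, ``Cuspidal robots,'' arXiv:1610.04080, 2016.

\bibitem{Kreutz} K. Kreutz-Delgado, M. Long, H. Seraji, ``Kinematic analysis of 7-DOF manipulators,'' \emph{Int. J. Robot. Res.}, 11(5): 469--481, 1992.

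\bibitem{Elias} A. J. Elias, J. T. Wen, ``Redundancy parameterization and inverse kinematics of 7-DOF revolute manipulators,'' arXiv:2307.13122, 2023.

\bibitem{Hauser} K. Hauser, S. Emmons, ``Global redundancy resolution via continuous pseudoinversion of the forward kinematic map,'' \emph{IEEE Trans. Autom. Sci. Eng.}, 15(3): 932--944, 2018.

\bibitem{Zhong} Z. Zhong, Z. Li, C. Chamzas, ``Expansion-GRR: Efficient generation of smooth global redundancy resolution roadmaps,'' arXiv:2405.13770, 2024.

\bibitem{Ren} W. Ren, Y. Cao, \emph{Distributed Coordination of Multi-agent Networks}, Springer, 2011.

\bibitem{Oxtoby} J. C. Oxtoby, \emph{Measure and Category}, 2nd ed., Springer, 1980.

\bibitem{Martensson} B. M\aa rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, 6(2): 87--91, 1985.

\bibitem{Miller} D. E. Miller, E. J. Davison, ``An adaptive controller which provides an arbitrarily good transient and steady-state response,'' \emph{IEEE Trans. Autom. Control}, 36(1): 68--81, 1991.

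\bibitem{Mackworth} A. K. Mackworth, ``Consistency in networks of relations,'' \emph{Artif. Intell.}, 8(1): 99--118, 1977.

\bibitem{SaintPierre} P. Saint-Pierre, ``Approximation of the viability kernel,'' \emph{Appl. Math. Optim.}, 29: 187--209, 1994.

\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{Pinelis} I. Pinelis, ``Cyclic polygons with given edge lengths: Existence and uniqueness,'' \emph{J. Geom.}, 82: 156--171, 2005.
\end{thebibliography}
\end{document}
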